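\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\expect}[1]{\mathbb{E}\left\{#1\right\}}
\newcommand{\calA}{\mathcal{A}}

\begin{document}

\title{Matching Dynamic Programming for Stored Energy in Polynomial Time with a Slightly Larger Battery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A data center can lower its electricity bill by storing energy when it is cheap. Lyapunov methods do this with little computation, but only guarantee a gap inversely proportional to the battery size. Dynamic programming leaves no gap, but its value is NP-hard to compute once battery operations carry fixed charges. We show that a slightly larger battery resolves this conflict. Suppose the input is a known, stationary, finite-state Markov chain, and the bill is non-decreasing, Lipschitz and piecewise polynomial, but not necessarily convex. In time polynomial in the length of the instance, $1/\delta$ and $\log(1/\epsilon)$, we compute a controller that uses capacity $(1+\delta)B$ and whose time average cost is at most $\epsilon$ above that of the best causal policy with capacity $B$. The result extends to any fixed number of batteries. For fixed $\delta$, it also extends to workloads with a hard deadline, stretched by $1+\delta$, given enough peak power and a bounded ratio between the largest and smallest arrivals. The main tool is a rounding theorem for moment relaxations: the degree-$N$ lower bound for capacity $B$ can be achieved with capacity $(1+\delta)B$, up to an error exponentially small in $\delta N$. This needs no regularity of the value function, and the exponent is tight up to a constant factor.
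\end{abstract}

\section{Introduction}
\label{sec:intro}

The batteries that protect a data center against outages are idle almost all of the time, and they hold more energy than a fail-over needs. Urgaonkar, Urgaonkar, Neely and Sivasubramaniam \cite{source} proposed to use this surplus to reduce the electricity bill. Their model permits non-convex tariffs and charges a fixed amount for each battery operation. They replace the capacity constraint by the single requirement that charging and discharging balance on average. They then give a simple online rule whose cost exceeds the value of this relaxation by $O(1/B)$, where $B$ is the usable capacity. They point out that dynamic programming would do better whenever it can be carried out, and they ask for algorithms whose distance from the optimum depends less on capacity.

Carrying out the dynamic program is the difficulty. The usual guarantee for a grid of charge levels needs on the order of $B/\epsilon$ levels for accuracy $\epsilon$. This number is raised to the power $d$ when there are $d$ batteries, and a hard deadline of $\tau$ slots adds $\tau$ more dimensions. Fixed charges destroy the convexity that would allow the value function to be compressed. Even for one battery and i.i.d.\ inputs, it is NP-hard to decide whether the battery can save any money (Theorem \ref{thm:limits}).

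In this paper we show that the difficulty caused by capacity and accuracy disappears if the battery is enlarged by a small fraction $\delta$. Let $\phi_{opt}(B)$ be the least time average cost of a causal policy with capacity $B$. The input is a stationary finite-state Markov chain, and the bill is non-decreasing and Lipschitz. For statements about running time, the bill is also piecewise polynomial. Our results are the following.
\begin{enumerate}
\item The relaxation of \cite{source} is the first member of a sequence of linear programs, in which the first $N$ moments of the charge level must be stationary. Their values $\phi_N(B)$ satisfy
\[
\phi_{opt}((1+\delta)B)-O\big(\delta^{-1/2}e^{-\delta N/10}\big)\le\phi_N(B)\le\phi_{opt}(B).
\]
The implied constant is linear in $B$ and in the scale of the costs. It does not depend on the statistics or the mixing time of the input.
\item With known statistics, a controller with capacity $(1+\delta)B$ and cost at most $\phi_{opt}(B)+\epsilon$ can be computed in time polynomial in the binary length of the instance, $1/\delta$ and $\log(1/\epsilon)$. For unknown i.i.d.\ statistics, a learning version has limiting cost at most $\phi_{opt}(B)$. For most capacities, no enlargement is needed to come within a factor $1+\gamma$, plus $O(\epsilon)$, of the smallest possible gap to unlimited storage.
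\item With known statistics, the same running time holds for any fixed number of batteries. For fixed $\delta$, we also match the best policy with a battery and a hard deadline $\tau$, using deadline $\lceil(1+\delta)\tau\rceil$. This needs enough peak power and arrivals bounded away from zero. The running time is then also polynomial in $\tau$ and in the ratio of the largest to the smallest arrival.
\item The exponent $\delta N$ is tight up to a constant factor. Unless $\mathrm{P}=\mathrm{NP}$, the cost estimate that our algorithm produces cannot be computed with $\log(1/\delta)$ in place of $1/\delta$ in the running time.
\end{enumerate}

The method rests on one observation. A solution of the relaxation is not a policy, because the laws of the charge level before and after a slot agree only in their first $N$ moments. Now add an independent random offset from $[0,\delta B]$ to the level. Adding an offset commutes with charging and discharging, so it does not change the cost. If its density is well chosen, the two smoothed laws are exponentially close in total variation. The smoothed solution is then almost exactly stationary, and Bayes' rule turns it into a policy. The extra capacity is used to hold the offset.

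\section{Related Work}
\label{sec:related}

The online rule of \cite{source} has been extended to more general storage devices \cite{qin}, and the threshold structure of optimal policies without fixed charges is described in \cite{vandeven}. Recent work determines regret rates for unit trades at i.i.d.\ prices \cite{stars} and for adversarial storage control against classes of policies \cite{asgari}. These papers do not address the complexity of matching the dynamic program under non-convex costs.

The closest algorithmic results are approximation schemes for finite-horizon stochastic dynamic programs. Halman et al.\ \cite{halman} treat a scalar state with monotone or convex structure, and Halman and Nannicini \cite{nannicini} allow vector actions. Chen, Dawande and Janakiraman \cite{chen} give a pseudo-polynomial scheme in fixed dimension under discrete convexity. These schemes need no extra capacity, but their running time is polynomial in the horizon and in $1/\epsilon$. Trading a little capacity for tractability is familiar from stochastic knapsack problems \cite{bhalgat}. There the resource is consumed once. A battery is refilled forever, so the errors made by rounding its moves to a grid accumulate without bound. On the negative side, capacitated lot sizing with fixed costs is NP-hard \cite{florian}, and reachability for one bounded counter is PSPACE-complete even without control states \cite{onestate}. Concise strategies for one-counter decision processes are studied in \cite{ajdarow}.

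The relaxation that we use is not new. It is the dual of an approximate linear program with a polynomial basis \cite{schweitzer,defarias}, and similar moment bounds appear in queueing \cite{bertsimas} and in optimal control \cite{lasserre}. The error bounds that we know for such programs depend on how well polynomials approximate the value function, or on its regularity \cite{defarias,korda}. Our contribution is a rounding procedure whose guarantee does not involve the value function.

Several ingredients come from elsewhere. That matching moments makes smoothed laws close, and the dual construction of moment-matched pairs, are standard in statistics \cite{wuyang}. Our kernel is a Chebyshev needle polynomial of the kind used in \cite{slot}. Replacing a policy by a memoryless one with the same marginals goes back to \cite{derman}. Starting a controlled walk at a random point so that it preserves a smooth law is an idea from online discrepancy \cite{liu}.

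\section{Basic Model}
\label{sec:model}

We use the slotted model of \cite{source}, with Markov inputs in place of i.i.d.\ ones.

\subsection{Workload Model}

The input $\omega(t)$ determines the workload $W(t)$ and the tariff in slot $t$, and is seen at the start of the slot. It is a stationary Markov chain on a set $\Omega$ of $n$ states, with transition matrix $Q$ and marginal law $\pi>0$. Control decisions do not affect it. This covers i.i.d.\ inputs, and periodic inputs with a uniformly random phase. We assume $0\le W(t)\le P_{peak}$.

\subsection{Battery Model}

The usable capacity is $B=Y_{max}-Y_{min}>0$, and $Y(t)$ is the charge above the reserve $Y_{min}$. The decision in slot $t$ is the net charge $x(t)$, which is negative for a discharge. The power drawn from the grid is $P(t)=W(t)+x(t)$. The constraints are
\begin{equation}
\begin{gathered}
Y(t+1)=Y(t)+x(t)\in[0,B],\\
-D_{max}\le x(t)\le R_{max},\qquad 0\le P(t)\le P_{peak}.
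\end{gathered}
\label{eq:constraints}
\end{equation}
We do not need the assumption $B>R_{max}+D_{max}$ of \cite{source}. When we enlarge the battery, the rate limits and $P_{peak}$ stay the same.

\subsection{Cost Model}

Drawing power $P$ in state $\omega$ incurs a bill $F_\omega(P)$. We assume that $F_\omega$ is non-negative, non-decreasing and $\chi$-Lipschitz. The tariffs of \cite{source} have these properties, with $\chi$ equal to the constant $\chi_{min}$ defined there. With fixed charges $C_{rc},C_{dc}\ge0$, the cost of a slot is
\[
c_\omega(x)=F_\omega(W+x)+C_{rc}1\{x>0\}+C_{dc}1\{x<0\}.
\]
Let $c_{max}=\max_\omega F_\omega(P_{peak})+\max[C_{rc},C_{dc}]$. If $x$ obeys the rate and power limits and $x'$ lies between $0$ and $x$, then $x'$ obeys them too, and
\begin{equation}
c_\omega(x')\le c_\omega(x)+\chi\,(x'-x)^+ .
\label{eq:clip}
\end{equation}

In statements about running time, all data are rational and written in binary, and each $F_\omega$ is piecewise polynomial with all breakpoints and coefficients listed. We write $\ell$ for the length of this description. A controller may draw a uniform random integer from a given range.

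\section{Control Objective}
\label{sec:objective}

A policy is \emph{causal} if its decisions depend only on past and present inputs and on private randomness. The problem that dynamic programming solves is
\begin{align*}
\textbf{P1}:\quad&\text{Minimize:}\quad\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\expect{c_{\omega(t)}(x(t))}\\
&\text{Subject to:}\quad\text{causality and (\ref{eq:constraints})}.
\end{align*}
Its infimum over policies and initial levels is $\phi_{opt}(B)$.

The extensions in Sec.~\ref{sec:ext} need more than one buffer, so we use a slightly more general notation. A \emph{buffer system} of dimension $d$ has, for each $\omega$, a non-empty compact set $\calA_\omega$ of \emph{rows} $(z,x)$ with $z,z+x\in[0,1]^d$. It also has a lower semicontinuous cost $c_\omega:\calA_\omega\to[0,c_{max}]$. A policy causally chooses rows $(z(t),x(t))\in\calA_{\omega(t)}$ with $z(t+1)=z(t)+x(t)$. We assume that a policy exists, and write $\phi_{opt}$ for the optimal time average cost.

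The system is \emph{piecewise polynomial} if each $\calA_\omega$ is a listed union of rational polytopes, each carrying a rational polynomial, and the cost of a row is the least value assigned by a polytope that contains it. The basic model is the case $d=1$, with levels measured in units of $B$. The fixed charges are represented by separate polytopes for $x\ge0$, $x\le0$ and $x=0$.

A \emph{table} $\mu$ consists of a probability measure $\mu_\omega$ on each $\calA_\omega$. Its cost and its residuals are
\begin{align*}
c(\mu)&=\sum_\omega\pi_\omega\int c_\omega\,d\mu_\omega,\\
r_{\omega',\alpha}(\mu)&=\sum_\omega\pi_\omega Q(\omega,\omega')\int(z+x)^\alpha d\mu_\omega-\pi_{\omega'}\int z^\alpha d\mu_{\omega'},
\end{align*}
where $\omega'\in\Omega$, $\alpha\in\{0,\ldots,N\}^d$ and $z^\alpha=\prod_i z_i^{\alpha_i}$. The relaxed problem of degree $N$ is
\begin{align*}
\textbf{P2}(N):\quad&\text{Minimize:}\quad c(\mu)\\
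&\text{Subject to:}\quad r(\mu)=0.
\end{align*}
Let $\phi_N$ be its value.

\begin{lem}[Lower Bound]
For every buffer system and every $N$, $\phi_N\le\phi_{opt}$.
\label{lem:lower}
\end{lem}
\begin{IEEEproof}
Fix a policy and pick $t$ uniformly from $\{0,\ldots,T-1\}$. Let $\mu^T_\omega$ be the law of the row used in slot $t$, given $\omega(t)=\omega$. By causality,
\[
\expect{Q(\omega(t),\omega')(z(t)+x(t))^\alpha}=\expect{1\{\omega(t+1)=\omega'\}z(t+1)^\alpha}.
\]
Each residual of $\mu^T$ therefore telescopes and is at most $1/T$ in absolute value. By compactness, a subsequence of the tables converges weakly. The limit has zero residuals. By lower semicontinuity, its cost is at most that of the policy.
\end{IEEEproof}

In the setting of \cite{source}, where inputs are i.i.d.\ and $B>R_{max}+D_{max}$, the value $\phi_1$ is exactly the lower bound used there. Indeed, summing the residuals with $\alpha=1$ gives $\expect{x}=0$. Conversely, any stationary rule with $\expect{x}=0$ becomes a feasible table when it is paired with the constant level $D_{max}$.

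\section{Control Algorithm}
\label{sec:algorithm}

Fix $0<\delta\le1$ and an even $N\ge2$. Let $\mathsf{T}_j$ be the Chebyshev polynomial of degree $j$, and define
\[
p(u)=\mathsf{T}_{N/2}\big(1+u(\delta-u)\big),\qquad Z=\int_0^\delta p(u)\,du,\qquad
K(u)=\prod_{i=1}^d\frac{p(u_i)}{Z}1\{0\le u_i\le\delta\}.
\]
Since $p\ge1$ on $[0,\delta]$, $K$ is a probability density. It is the law of the offset. A table $\mu$ defines two probability densities on $\Omega\times[0,1+\delta]^d$:
\begin{align*}
\rho(\omega,y)&=\pi_\omega\int K(y-z)\,d\mu_\omega,\\
\rho'(\omega',y)&=\sum_\omega\pi_\omega Q(\omega,\omega')\int K(y-z-x)\,d\mu_\omega .
\end{align*}
They describe the input and the smoothed level before and after one slot. The \emph{defect} $\theta(\mu)$ is the total variation distance between them.

The algorithm uses a table $\mu$, a frame length $L$, and a state variable $y$ called the \emph{planned level}. In slot $t$, after seeing $\omega=\omega(t)$, it does the following.
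\begin{enumerate}
\item If $t$ is a multiple of $L$, or if $\rho(\omega,y)=0$, it \emph{restarts}: it replaces $y$ by a fresh sample from the density $\rho(\omega,\cdot)/\pi_\omega$.
\item It draws a row $(z,x)$ from the law proportional to $K(y-z)\,d\mu_\omega(z,x)$.
\item It replaces $y$ by $y+x$.
\end{enumerate}
We call these three steps the \emph{planner}. The chosen row has $y-z\in[0,\delta]^d$. Hence the planned level lies in $[0,1+\delta]^d$ both before and after step 3.

In the basic model, the battery has capacity $B'=(1+\delta)B$, and there is one more step, stated in physical units.
\begin{enumerate}
\setcounter{enumi}{3}
\item The battery moves by the point $x'$ of $[-Y(t),B'-Y(t)]$ that is closest to $x$.
\end{enumerate}
Since $x'$ lies between $0$ and $x$, every decision is feasible on every sample path.

The following lemma is the reason for our choice of $K$. Put
\[
\kappa=\frac4\delta\,e^{-\delta N/5}.
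\]

\begin{lem}[Small Defect]
Every table satisfies
\[
\theta(\mu)\le(1+\kappa)^d-1+(3\cdot4^N/\delta)^d\,\|r(\mu)\|_1 .
\]
\label{lem:defect}
\end{lem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\subsection{Solving \textbf{P2}$(N)$}

Problem \textbf{P2}$(N)$ has infinitely many variables, but only $n(N+1)^d$ residuals. Finding a useful row is a polynomial optimization problem in $2d$ variables, which is tractable for fixed $d$ whether or not the cost is convex.

\begin{lem}
Fix $d$, and let the system be piecewise polynomial with description length $\ell$. For $0<\eta\le1$, one can compute a rational table with at most $n(N+1)^d$ rows in total such that
\[
c(\mu)\le\phi_N+\eta,\qquad\|r(\mu)\|_1\le\eta .
\]
The running time is polynomial in $\ell$, $N$ and $\log(1/\eta)$.
\label{lem:solve}
\end{lem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\subsection{Performance Theorem}

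Let $G=1+c_{max}+2\chi B$.

\begin{thm}[Algorithm Performance]
Consider the basic model, and let $\delta,\epsilon\in(0,1]$.
\begin{enumerate}
\item For every even $N\ge2$,
\begin{equation}
\phi_{opt}((1+\delta)B)-6G\delta^{-1/2}e^{-\delta N/10}\le\phi_N(B)\le\phi_{opt}(B).
\label{eq:sandwich}
\end{equation}
\item Suppose the data are rational and the bills are piecewise polynomial. In time polynomial in $\ell$, $1/\delta$ and $\log(1/\epsilon)$, one can compute a table, a frame length and a number $v\le\phi_{opt}(B)+\epsilon$ with the following property. With capacity $(1+\delta)B$, from any initial level and for every $T$, the algorithm satisfies
\begin{equation}
\sum_{t=0}^{T-1}\expect{c_{\omega(t)}(x'(t))}\le Tv+2\chi B .
\label{eq:finite}
\end{equation}
In particular,
\begin{equation}
\phi_{opt}((1+\delta)B)\le v\le\phi_{opt}(B)+\epsilon .
\label{eq:estimate}
\end{equation}
\item The table in part 2 has $O\big(\frac n\delta\log\frac{2G}{\delta\epsilon}\big)$ rows. The time and memory used in each slot are polynomial in $\ell$, $1/\delta$ and $\log(1/\epsilon)$.
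\end{enumerate}
\label{thm:basic}
\end{thm}

The guarantee is relative to the optimum of the given instance. Whatever the rate at which $\phi_{opt}(B)$ approaches its limit as $B$ grows, the algorithm follows that curve, up to the factor $1+\delta$ in capacity and the error $\epsilon$.

\subsection{Proof of Theorem \ref{thm:basic}}

We first analyze the planner in a general buffer system. For $H\ge0$, its \emph{charged cost} is the total cost of the rows that it chooses, plus $H$ for every restart.

\begin{lem}
If $\theta(\mu)\le\theta$, the expected charged cost over the first $T$ slots is at most
\[
T\Big[c(\mu)+(c_{max}+H)L\theta+\frac HL\Big]+H .
\]
\label{lem:planner}
\end{lem}
\begin{IEEEproof}
Inside a frame, the pair $(\omega,y)$ evolves by a Markov kernel $\mathcal M$. This kernel restarts if $\rho(\omega,y)=0$, performs steps 2 and 3, and draws the next input from $Q(\omega,\cdot)$.

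Suppose that $(\omega,y)$ has density $\rho$. Then a restart has probability zero. By Bayes' rule, the joint law of the input, the chosen row and $y$ is
\[
\pi_\omega\,d\mu_\omega(z,x)\,K(y-z)\,dy .
\]
Thus the row has expected cost $c(\mu)$, and the offset $y-z$ has density $K$ independently of $(\omega,z,x)$. The next planned level is $z+x$ plus this same offset. Therefore $\rho\mathcal M=\rho'$.

The input is stationary, so the pair has density $\rho$ just after a scheduled restart. Markov kernels do not increase total variation distance. Hence
\[
\|\rho\mathcal M^j-\rho\|_{TV}\le\sum_{i=0}^{j-1}\|\rho'\mathcal M^i-\rho\mathcal M^i\|_{TV}\le j\theta .
\]
In every slot, the expected cost of the row is thus at most $c(\mu)+c_{max}L\theta$, and an unscheduled restart has probability at most $L\theta$. There are at most $T/L+1$ scheduled restarts.
\end{IEEEproof}

\begin{lem}
Fix $d$. Let a piecewise polynomial system and a rational $H\ge0$ have total description length $\ell$, and let $\delta,\epsilon\in(0,1]$. In time polynomial in $\ell$, $1/\delta$ and $\log(1/\epsilon)$, one can compute $v\le\phi_{opt}+\epsilon$ and a planner with offsets in $[0,\delta]^d$ whose expected charged cost is at most $Tv+H$ for all $T$. Its time and memory per slot obey the same polynomial bound.
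\label{lem:combine}
\end{lem}
\begin{IEEEproof}
Decreasing $\delta$ and $\epsilon$ by at most a factor of two, we may assume that both are powers of $1/2$. Put
\[
G_H=1+c_{max}+H,\qquad L=\lceil4G_H/\epsilon\rceil,\qquad\theta=\frac{\epsilon}{4G_HL}.
\]
Choose an even $N=O\big(\delta^{-1}\log\frac{2dG_H}{\delta\epsilon}\big)$ for which $\kappa\le\theta/(4d)$. Then $(1+\kappa)^d-1\le2d\kappa\le\theta/2$. Apply Lemma \ref{lem:solve} with
\[
\eta=\frac\theta2\,(3\cdot4^N/\delta)^{-d}\le\frac\epsilon2 .
\]
Lemma \ref{lem:defect} gives $\theta(\mu)\le\theta$. Lemma \ref{lem:planner} then gives the stated bound with $v=c(\mu)+\epsilon/2$. By Lemma \ref{lem:lower}, $v\le\phi_{opt}+\epsilon$.

It remains to avoid sampling real numbers. Let $q$ be a common denominator of $\delta/4$ and of the coordinates of all rows in the table. It has polynomially many bits. In the definitions of $Z$, $K$, $\rho$ and $\rho'$, replace Lebesgue measure on each axis by the measure with mass $1/q$ at every multiple of $1/q$. This measure is invariant under the translations that occur, so the proof of Lemma \ref{lem:planner} is unchanged. Appendix A covers this measure as well.

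The planned level now stays on the lattice, and step 2 uses rational weights of polynomial length. A restart draws a row from $\mu_\omega$ and adds an offset to its level. Each coordinate of the offset is sampled by bisection on the partial sums of $p$ over the lattice, which are given by a polynomial of degree $N+1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:basic}]
We claim that on every sample path the true cost is at most the charged cost with $H=2\chi B$. Work in physical units, and consider the slots from one restart up to the next. Let $a=(x'-x)^+$ be the part of the planned discharge that the battery cannot supply. We show that the shortfall $(y-Y)^+$ falls by at least $a$ in each slot.
\begin{itemize}
\item If $x'=x$, the shortfall is unchanged and $a=0$.
\item If $x'<x$, the battery ends the slot full. The new shortfall is zero and $a=0$.
\item If $x'>x$, the battery ends the slot empty. The new difference is $y-Y-a=y+x\ge0$, so the shortfall falls by exactly $a$.
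\end{itemize}
The shortfall starts at no more than $B'\le2B$, so the values of $a$ add up to at most $2B$. The claim follows from (\ref{eq:clip}). Parts 2 and 3 now follow from Lemma \ref{lem:combine} with $d=1$, and from the row count in Lemma \ref{lem:solve}.

In part 1, the right inequality is Lemma \ref{lem:lower}. The error term on the left equals $3G\sqrt\kappa$, so that inequality is trivial when $\kappa\ge1$. Otherwise, let $\mu$ be any feasible table for \textbf{P2}$(N)$. Lemma \ref{lem:defect} gives $\theta(\mu)\le\kappa$. Take $L=\lceil\kappa^{-1/2}\rceil\le2\kappa^{-1/2}$. By Lemma \ref{lem:planner} and the claim,
\[
\phi_{opt}((1+\delta)B)\le c(\mu)+3G\sqrt\kappa .
\]
Taking the infimum over $\mu$ completes the proof.
\end{IEEEproof}

\section{Extensions to Basic Model}
\label{sec:ext}

Throughout this section the bills are piecewise polynomial.

\subsection{No Extra Capacity}

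If the battery cannot be enlarged, we may plan for a slightly smaller one. Let $\phi_\infty=\inf_B\phi_{opt}(B)$. The quantity $\Delta(B)=\phi_{opt}(B)-\phi_\infty$ is the smallest gap to unlimited storage that any causal policy can have.

\begin{cor}
Fix all data except the capacity, and let $\beta,\gamma,\epsilon\in(0,1]$. There is a set $E\subset(0,\infty)$ with $\int_EdB/B\le\beta$ such that the following holds. For rational $B\notin E$, one can compute a controller for capacity $B$ with time average cost at most
\[
\phi_\infty+(1+\gamma)\Delta(B)+2\epsilon .
\]
The running time is polynomial in $\ell$, $1/\beta$, $1/\gamma$ and $\log(1/\epsilon)$.
\end{cor}
\begin{IEEEproof}
The function $h(s)=\ln(\Delta(e^s)+\epsilon)$ is non-increasing, and its total decrease is at most $A=\lceil\log_2(2+c_{max}/\epsilon)\rceil$. Hence
\[
\int_{\mathbb R}[h(s-\delta)-h(s)]\,ds\le\delta A .
\]
Take a rational $\delta$ between $\beta\gamma/(4A)$ and $\beta\gamma/(2A)$. Let $E$ consist of the points $e^s$ at which the integrand exceeds $\gamma/2$. Markov's inequality gives $\int_EdB/B\le\beta$. For $B\notin E$,
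\[
\Delta(B/(1+\delta))+\epsilon\le\Delta(Be^{-\delta})+\epsilon\le(1+\gamma)(\Delta(B)+\epsilon).
\]
Apply Theorem \ref{thm:basic} to the capacity $B/(1+\delta)$.
\end{IEEEproof}

\subsection{Unknown Statistics}

The rule of \cite{source} needs no statistics. For i.i.d.\ inputs, our algorithm can learn them.

\begin{cor}
Suppose the input is i.i.d.\ with an unknown law $\pi$, and the other data are known. There is a controller with capacity $(1+\delta)B$ whose expected cost over the first $T$ slots is at most
\[
T\phi_{opt}(B)+O\big(G\sqrt n\,T^{2/3}\big)
\]
for all $T$. Its time and memory in slot $t$ are polynomial in $1/\delta$, $\log(t+2)$ and the length of the known data.
\end{cor}
\begin{IEEEproof}
Idle in slot $0$. At each time $t=1,2,4,\ldots$, form the empirical law $\hat\pi$ of the first $t$ inputs and put $L=\lceil t^{1/3}\rceil$. Let $\hat\phi$ be the optimal cost under $\hat\pi$ with capacity $B$. As in Lemma \ref{lem:combine}, compute a table for $\hat\pi$ with $c(\mu)\le\hat\phi+1/L$ and $\theta(\mu)\le L^{-2}$. Use it for the next $t$ slots, in frames of length $L$. If an input outside the support of $\hat\pi$ appears, idle for the rest of that frame.

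Let $\zeta$ be the total variation distance between $\hat\pi^{\otimes L}$ and $\pi^{\otimes L}$. If the inputs had law $\hat\pi$, a frame would cost at most $L\hat\phi+2G$ in expectation, by Lemma \ref{lem:planner} and the claim in the proof of Theorem \ref{thm:basic}. Under $\pi$ it costs at most $Lc_{max}\zeta$ more.

Let $\Psi(\pi)$ be the infimum of the expected cost of $L$ slots with capacity $B$, over policies and initial levels. Cutting time into blocks gives $\Psi(\pi)\le L\phi_{opt}(B)$. Repeating an $L$-slot policy and clipping as in step 4 gives $L\hat\phi\le\Psi(\hat\pi)+\chi B$. Also, $\Psi(\hat\pi)\le\Psi(\pi)+Lc_{max}\zeta$. So, given $\hat\pi$, a frame has expected cost at most
\[
L\phi_{opt}(B)+3G+2Lc_{max}\zeta .
\]
The relative entropy of $\hat\pi$ with respect to $\pi$ is at most their chi-square divergence, whose mean is $(n-1)/t$. By Pinsker's inequality, $\expect{\zeta}\le\sqrt{Ln/(2t)}$. An incomplete last frame costs at most $Lc_{max}$. The excess over these $t$ slots is therefore $O(G\sqrt n\,t^{2/3})$. Summing over $t=1,2,4,\ldots$ proves the result.
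\end{IEEEproof}

\subsection{Several Batteries}

Suppose that $d$ batteries share one meter, so that $P(t)=W(t)+\sum_ix_i(t)$. Battery $i$ has its own capacity $B_i$, rate limits and fixed charges. The statistics are known.

\begin{thm}
Fix $d$, and let $\delta,\epsilon\in(0,1]$. In time polynomial in $\ell$, $1/\delta$ and $\log(1/\epsilon)$, one can compute a controller for the capacities $(1+\delta)B_i$ whose time average cost is at most $\epsilon$ above the causal optimum for the capacities $B_i$. The same bound holds for its time and memory per slot.
\label{thm:several}
\end{thm}
\begin{IEEEproof}
This is a piecewise polynomial buffer system. Apply Lemma \ref{lem:combine} with $H=2\chi\sum_iB_i$, and clip each planned move as in step 4. Let $P$ be the planned draw and $a$ the total missing discharge. After clipping, the draw is at most $P+a$, and the total shortfall $\sum_i(y_i-Y_i)^+$ has fallen by at least $a$.

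If the draw is now negative, reduce discharges until it is zero. This does not increase the shortfall. If the draw exceeds $P_{peak}$, reduce charges until it equals $P_{peak}$, which is possible since $W\le P_{peak}$. The total reduction $e$ of charges is at most $a$, and it raises the shortfall by at most $e$.

In all cases the final draw is at most $P+a-e$, the shortfall falls by at least $a-e\ge0$, and no new fixed charge arises. The extra cost between restarts is thus at most $H$, and the true cost is at most the charged cost.
\end{IEEEproof}

\subsection{Delay-Tolerant Workload}

As in \cite{source}, let the input determine a delay-tolerant workload $W_1(t)\in[w_{min},w_{max}]$ and an urgent workload $W_2(t)\in[0,W_{2,max}]$. There is one battery. The backlog starts at zero and evolves as
\[
U(t+1)=U(t)-\sigma(t)+W_1(t),\qquad0\le\sigma(t)\le U(t).
\]
The draw is $P(t)=W_2(t)+\sigma(t)+x(t)$. Under a hard deadline $\tau\ge1$, work that arrives in slot $t$ must be finished by slot $t+\tau$. Let $\phi_{opt}(B,\tau)$ be the causal optimum. The state of the dynamic program now includes the backlog of every age. We assume
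\begin{equation}
w_{min}>0,\qquad P_{peak}\ge w_{max}+W_{2,max}+R_{max}.
\label{eq:ext}
\end{equation}

\begin{thm}[Algorithm Performance with Deadlines]
Fix $\delta\in(0,1]$. Assume (\ref{eq:ext}) and known statistics, and let $\epsilon\in(0,1]$. In time polynomial in $\ell$, $\tau$, $w_{max}/w_{min}$ and $\log(1/\epsilon)$, one can compute a controller with the following properties.
\begin{enumerate}
\item All its decisions are feasible with capacity $(1+\delta)B$.
\item On every sample path, all work is finished within $\lceil(1+\delta)\tau\rceil$ slots.
\item Its time average cost is at most $\phi_{opt}(B,\tau)+\epsilon$.
\item Its time and memory per slot obey the same polynomial bound.
\end{enumerate}
\label{thm:deadline}
\end{thm}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

The degree of the polynomial depends on $\delta$. The proof uses the standard device of grouping arrivals into $O(1/\delta)$ age classes. The logarithmic dependence on accuracy and capacity comes from Lemma \ref{lem:combine}.

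\section{Limits of the Approach}
\label{sec:limits}

We now show that the rate in (\ref{eq:sandwich}) is the true one for these relaxations, and that the estimate (\ref{eq:estimate}) needs the extra capacity.

\begin{thm}
The following hold in the basic model, for instances with $B=R_{max}=D_{max}$.
\begin{enumerate}
\item For every $0<\delta\le1/8$ and even $N\ge2$, there is an instance with Markov input, $B=1$, $\chi=3$ and $c_{max}\le6$ such that
\[
\phi_{opt}((1+\delta)B)-\phi_N(B)\ge\frac{\delta^2}{12}\,e^{-5\delta N}.
\]
\item For i.i.d.\ inputs, linear bills and fixed charges, it is NP-hard to decide whether $\phi_{opt}(B)$ is below the cost without a battery. Unless $\mathrm{P}=\mathrm{NP}$, a number $v$ satisfying (\ref{eq:estimate}) cannot be computed in time polynomial in $\ell$, $\log(1/\delta)$ and $\log(1/\epsilon)$.
\end{enumerate}
\label{thm:limits}
\end{thm}
\begin{IEEEproof}
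See Appendix D.
\end{IEEEproof}

Taking $\delta=1/N$ in part 1, for $N\ge8$, gives an instance with $\phi_{opt}(B)-\phi_N(B)\ge e^{-5}/(12N^2)$. At equal capacity, the worst-case error of the relaxation therefore decays no faster than a power of $N$. With any fixed enlargement it decays exponentially.

\section{Conclusions and Future Work}
\label{sec:conclusions}

We have shown that a small fraction of extra capacity allows the dynamic programming optimum for stored energy to be matched in time polylogarithmic in the capacity and the inverse accuracy. This holds with fixed charges, non-convex piecewise polynomial bills and Markov inputs. The proof works with the law of the charge level and never approximates a value function.

Several questions remain. Our running time is exponential in the number of buffers, and hence in $1/\delta$ when there are deadlines. Theorem \ref{thm:deadline} does not cover slots with no delay-tolerant arrivals. Leakage is not covered, because it does not commute with adding an offset. The learning rate $T^{2/3}$ has not been optimized. Finally, Lemma \ref{lem:solve} relies on the ellipsoid method, and we have not evaluated the algorithm numerically. It would be useful to know how small a degree suffices on real price traces.

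\section*{Appendix A -- Proof of Lemma \ref{lem:defect}}

We use three facts about the reference measure on an axis. The interval $[\delta/4,3\delta/4]$ has measure at least $\delta/2$, and $[0,\delta]$ has measure at least $\delta$. For every level $z\in[0,1]$ that occurs, $[0,1+\delta]\setminus[z,z+\delta]$ has measure $1$. The interval $[0,1+\delta]$ has measure at most $3$. These hold for Lebesgue measure and for the lattice measure of Lemma \ref{lem:combine}.

For $a\ge0$ we have $\mathsf{T}_j(1+a)\ge\frac12(1+\sqrt{2a})^j$. On $[\delta/4,3\delta/4]$ we have $u(\delta-u)\ge3\delta^2/16$, and so
\[
p(u)\ge\tfrac12(1+0.6\delta)^{N/2}\ge\tfrac12e^{\delta N/5}.
\]
The last step uses $1+0.6\delta\ge1.6^\delta\ge e^{0.4\delta}$. Hence $1/Z\le\kappa$. Also $Z\ge\delta$.

If $u\in[-1,1+\delta]\setminus[0,\delta]$, then $1+u(\delta-u)\in[-1,1]$, so $|p(u)|\le1$. Let $\tilde K(u)=\prod_ip(u_i)/Z$ be the kernel without truncation. For each level $z$, the function $|p(y_i-z_i)|/Z$ has integral $1$ over $[z_i,z_i+\delta]$, and integral at most $\kappa$ over the rest of $[0,1+\delta]$. Therefore
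\begin{equation}
\int_{[0,1+\delta]^d}|\tilde K(y-z)-K(y-z)|\,dy\le(1+\kappa)^d-1 .
\label{eq:tail}
\end{equation}

Define $\tilde\rho$ and $\tilde\rho'$ like $\rho$ and $\rho'$, with $\tilde K$ in place of $K$. Applying (\ref{eq:tail}) at $z$ and at $z+x$ shows that $\|\tilde\rho-\rho\|_1$ and $\|\tilde\rho'-\rho'\|_1$ are each at most $(1+\kappa)^d-1$.

For fixed $y$, write $\tilde K(y-z)=\sum_\alpha b_\alpha(y)z^\alpha$. This polynomial has degree at most $N$ in each coordinate, so
\[
\tilde\rho'(\omega',y)-\tilde\rho(\omega',y)=\sum_\alpha b_\alpha(y)\,r_{\omega',\alpha}(\mu).
\]
As a polynomial in $z_i$, the expression $1+(y_i-z_i)(\delta-y_i+z_i)$ has coefficients whose absolute values sum to at most $7$. By the recurrence $\mathsf{T}_{j+1}(w)=2w\mathsf{T}_j(w)-\mathsf{T}_{j-1}(w)$, the corresponding sum for $p(y_i-z_i)$ is at most $15^{N/2}\le4^N$. Thus $|b_\alpha(y)|\le(4^N/\delta)^d$, and
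\[
\|\tilde\rho'-\tilde\rho\|_1\le(3\cdot4^N/\delta)^d\,\|r(\mu)\|_1 .
\]
Since $\theta(\mu)=\frac12\|\rho'-\rho\|_1$, the triangle inequality gives the lemma.

\section*{Appendix B -- Proof of Lemma \ref{lem:solve}}

We use two standard tools.

First, for a fixed number of variables, a minimizer of a rational polynomial over a rational polytope can be computed, as an algebraic point, in time polynomial in the degree and the description length \cite[Ch.~14]{bpr}. Approximate it by a rational point, and move to a nearest point of the polytope in the maximum norm by linear programming. This gives a rational feasible point whose value is within $\eta/2$ of the minimum, in time that is also polynomial in $\log(1/\eta)$.

Second, the central-cut ellipsoid method \cite[Sec.~3.2]{gls} maintains an ellipsoid containing all points of an initial ball that satisfy the cuts made so far. It brings the volume below any $\upsilon>0$ in time polynomial in the dimension, the logarithm of the initial radius and $\log(1/\upsilon)$, apart from the time needed to produce the cuts.

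Let $m=n(N+1)^d$ and $\Lambda=(c_{max}+1)/\eta$. Call a table \emph{pure} if it has one row for each $\omega$. For $\lambda\in\mathbb R^m$, the function $c(\mu)+\lambda\cdot r(\mu)$ is a sum over $\omega$ of integrals against $\mu_\omega$. Its minimum is thus attained by a pure table, and is at most $\phi_N$. Applying the first tool to every polytope of every $\calA_\omega$, we find a rational pure table $a$ with
\begin{equation}
c(a)+\lambda\cdot r(a)\le\phi_N+\eta/2 .
\label{eq:oracle}
\end{equation}

Run the ellipsoid method from a ball containing the box $[-\Lambda,\Lambda]^m$. If the center $\lambda$ is outside the box, cut parallel to a violated face, keeping the whole box. Otherwise find $a$ as in (\ref{eq:oracle}) and add it to a list. If $r(a)=0$, return $a$. If not, keep the half-space $\{\lambda':(\lambda'-\lambda)\cdot r(a)\ge0\}$. Every point $\lambda'$ of the box that violates a cut then satisfies (\ref{eq:oracle}), with $\lambda'$ in place of $\lambda$, for some listed $a$.

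Stop when the volume is less than that of a cube of side $\eta/(2m)$. Every point of the box lies in such a cube inside the box, and that cube contains a point that violates a cut. Each residual has absolute value at most $1$. Hence
\[
\max_{\lambda\in[-\Lambda,\Lambda]^m}\ \min_{a\text{ listed}}\ [c(a)+\lambda\cdot r(a)]\le\phi_N+\eta .
\]
By linear programming duality, some mixture $\mu$ of the listed tables has
\[
c(\mu)+\Lambda\|r(\mu)\|_1\le\phi_N+\eta .
\]
We find it by minimizing the left side, which is a linear program of polynomial size. Since $c(\mu)\ge0$ and $\phi_N+\eta\le c_{max}+1$, both required inequalities follow.

Finally, minimize the cost over tables on the same rows with the same residuals. The $n$ residuals with $\alpha=0$ vanish automatically, and there are $n$ normalization constraints. A basic optimal solution therefore has at most $m$ rows.

\section*{Appendix C -- Proof of Theorem \ref{thm:deadline}}

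\emph{The buffer system.} Put
\[
g=\max[1,\lfloor\delta\tau/2\rfloor],\qquad J=\lceil\tau/g\rceil+1,\qquad\tau'=\tau+2g-1 .
\]
Then $J\le4/\delta+2$ and $\tau+g\le Jg\le\tau'\le\lceil(1+\delta)\tau\rceil$.

Block $j$ consists of slots $jg,\ldots,(j+1)g-1$. Its arrivals enter work buffer $j\bmod J$, which has size $gw_{max}$. Under deadline $\tau$ they are all finished by slot $f_j=(j+1)g-1+\tau$, and $f_j<(j+J)g$. We add the clock modulo $Jg$ to the input state. The controller shifts this clock by a uniformly random amount, which makes the enlarged chain stationary. The shift is suppressed in the notation.

The system has $J+1$ buffers, one of which is the battery. A row serves an amount $\sigma_i\in[0,z_i]$ from work buffer $i$, adds $W_1$ to the buffer of the current block, and moves the battery. It obeys the size, rate and power limits, with total service $\sigma=\sum_i\sigma_i$. In slot $f_j$ it must leave buffer $j\bmod J$ empty.

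After rescaling, this is a piecewise polynomial buffer system whose description has length polynomial in $\ell$ and $\tau$. Every policy with capacity $B$ and deadline $\tau$ gives a policy for it with the same cost. Such policies exist by (\ref{eq:ext}). So its optimal cost is at most $\phi_{opt}(B,\tau)$.

Apply Lemma \ref{lem:combine} with
\[
\delta_0=\min\Big[\delta,\frac{w_{min}}{Jw_{max}}\Big]\ \text{ in place of }\delta,\qquad
H=\tau'c_{max}+\chi(2B+\tau'w_{max}).
\]
The dimension is bounded for fixed $\delta$, so the running times are as stated. From here on we use physical units.

\emph{The planned backlog.} Let $\tilde U(t)$ be the sum of the planned levels of the work buffers when the row of slot $t$ is chosen. Let
\[
A(t)=\sum_{s=t-\tau'+1}^{t-1}W_1(s),
\]
with $W_1(s)=0$ for $s<0$. We claim that if the last restart was at a time $t_0\le t-\tau'$, then
\begin{equation}
0\le\tilde U(t)-\sigma(t)\le A(t).
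\label{eq:planned}
\end{equation}
The left inequality holds because $y_i\ge z_i\ge\sigma_i$.

For the right inequality, fix a work buffer, and let $j$ be its latest block with $f_j\le t$. Then $f_j>t-Jg\ge t_0$. At the end of slot $f_j$, the planned level of this buffer consisted only of its offset, which is at most $\delta_0gw_{max}\le gw_{min}/J$. Since then it has gained only arrivals of block $j+J$. As $f_{j+J}>t$, that block starts no earlier than slot $t+2-g-\tau$. Summing over the buffers gives
\[
\tilde U(t)-\sigma(t)+W_1(t)\le gw_{min}+\sum_{s=t+2-g-\tau}^{t}W_1(s)\le\sum_{s=t-\tau'+1}^{t}W_1(s),
\]
where the last step uses $W_1(s)\ge w_{min}$ in the $g$ additional slots. This proves (\ref{eq:planned}).

\emph{The controller.} Work is served in order of arrival. Let $x$ and $\sigma$ be the planned charge and service, and let $u=(U(t)-A(t))^+$ be the work that is due. The controller does the following.
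\begin{enumerate}
\item It clips $x$ to $x'$ as in step 4 of Sec.~\ref{sec:algorithm}, and puts $a=(x'-x)^+$.
\item It serves the amount $\sigma'\in[u,U(t)]$ closest to $\sigma-a$, and puts $b=(\sigma'-\sigma+a)^+$.
\item It moves the battery by $x''=\max[x',-W_2-\sigma']$.
\end{enumerate}
At most $A(t)$ of the backlog remains after service. So all work is finished within $\tau'$ slots, which is part 2. It also follows by induction that $u\le W_1(t-\tau')\le w_{max}$ and $U(t)\le\tau'w_{max}$.

The move $x''$ lies between $0$ and $x'$, so it is feasible and causes no new fixed charge. If $P$ is the planned draw, the true draw is
\[
P'=(W_2+\sigma'+x')^+\le P+b .
\]
If $b=0$, then $P'\le P_{peak}$. If $b>0$, then $\sigma'=u\le w_{max}$, and $P'\le P_{peak}$ by (\ref{eq:ext}). This proves part 1. It also shows that the true cost of the slot exceeds the planned cost by at most $\chi b$.

\emph{The cost.} Let $y$ be the planned battery level, and define
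\[
\Phi=(y-Y)^++(U-\tilde U)^+\le2B+\tau'w_{max}.
\]
Consider a slot in which (\ref{eq:planned}) holds. The first term falls by at least $a$, as in the proof of Theorem \ref{thm:basic}, because $x''\ge x'$. The second term changes by at most $a-b$, as the following cases show.
\begin{itemize}
\item Suppose $b=0$. Either $\sigma'=\sigma-a$, and $U-\tilde U$ rises by $a$. Or $\sigma'=U$, and the new difference is $\sigma-\tilde U\le0$.
\item Suppose $b>0$ and $u>0$. The difference changes by $\sigma-\sigma'=a-b$. Its new value is $A(t)-(\tilde U-\sigma)\ge0$.
\item Suppose $b>0$ and $u=0$. The difference changes by $a-b=\sigma\ge0$.
\end{itemize}
Thus $\Phi$ falls by at least $b$.

Between two restarts, the first $\tau'$ slots cost at most $\tau'c_{max}$. The extra cost of the remaining slots is at most $\chi(2B+\tau'w_{max})$. The true cost is therefore at most the charged cost. Parts 3 and 4 follow from Lemma \ref{lem:combine}.

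\section*{Appendix D -- Proof of Theorem \ref{thm:limits}}

\begin{IEEEproof}[Part 1]
Let $I=\{\xi:2\delta\le|\xi|\le1/2\}$ and $M=e^{5\delta N}$. Suppose that a polynomial $h$ of degree at most $N$ has $|h|\le1$ on $I$. Its even part is a polynomial of degree at most $N/2$ in $\xi^2$, bounded by $1$ on $[4\delta^2,1/4]$. The extremal property of Chebyshev polynomials gives
\[
|h(0)|\le\mathsf{T}_{N/2}\Big(\frac{1+16\delta^2}{1-16\delta^2}\Big)\le\Big(\frac{1+4\delta}{1-4\delta}\Big)^{N/2}\le M .
\]
By the Hahn--Banach and Carath\'eodory theorems, there are finitely supported measures $\nu_+,\nu_-\ge0$ on $I$, of total mass at most $M$, such that $h(0)=\int h\,d\nu_+-\int h\,d\nu_-$ for all $h$ of degree at most $N$.

Let $m_+\le M$ be the mass of $\nu_+$, and let $\nu_0$ be the unit mass at $0$. Let $\nu_1$ be uniform on the points $\pm1/2$ and $\pm j\delta$ for integers $2\le j<1/(2\delta)$. There are at most $1/\delta$ such points. The probability measures
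\[
\nu=\frac12\Big[\frac{\nu_0+\nu_-}{m_+}+\nu_1\Big],\qquad\nu'=\frac12\Big[\frac{\nu_+}{m_+}+\nu_1\Big]
\]
have the same moments up to degree $N$, and $\nu'$ is supported on $I$.

The input cycles through phases $0,1,2$. In phase 1 it also carries a fresh sample $\xi$ from $\nu$. Take $W=5$, $P_{peak}=6$, $B=R_{max}=D_{max}=1$, and no fixed charges. For $|x|\le1$ the bill is $F(5+x)=2+2x+\psi(x)$, where
\[
\psi(x)=0,\qquad\psi(x)=|x-\xi|,\qquad\psi(x)=(\tfrac12+2\delta-|x|)^+
\]
in phases $0$, $1$ and $2$ respectively. On $[0,4]$, let $F$ be linear with $F(0)=0$. These bills are non-decreasing, $3$-Lipschitz and at most $6$. The time average of $x$ is zero under any policy, so the time average cost is $2$ plus that of $\psi$.

Consider the following table. In phase 1, use $z=1/2$ and $x=\xi$. In phase 2, draw $\xi'$ from $\nu'$, and use $z=1/2+\xi'$ and $x=-\operatorname{sign}(\xi')(1/2+2\delta)$. This row is allowed because $\xi'\in I$. In phase 0, let $z$ have the law of the final level of phase 2, and use $x=1/2-z$. The residuals of phases 0 and 1 vanish by construction. Those of phase 2 vanish because the moments match. Every row has $\psi=0$, and the mean of $x$ is zero. Hence $\phi_N(1)\le2$.

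Now take any causal policy with capacity $1+\delta$. Write its level at the start of phase 1 as $(1+\delta)/2+s$. Then $s$ is independent of $\xi$. If the policy moves by $x$ in phase 1, it can move by at most $(1+\delta)/2+|s+x|$ in phase 2. The sum of $\psi$ over these two phases is thus at least
\[
|x-\xi|+(3\delta/2-|s+x|)^+\ge(3\delta/2-|s+\xi|)^+ .
\]
The event $|s+\xi|\le\delta$ has probability at least $\delta/(2M)$. For $|s|\le\delta$ this follows from the atom of $\nu$ at $0$. For $\delta<|s|\le(1+\delta)/2$ it follows from an atom of $\nu_1$. Each cycle of three slots therefore contributes at least $\delta^2/(4M)$ in expectation, and $\phi_{opt}(1+\delta)\ge2+\delta^2/(12M)$.
\end{IEEEproof}

\begin{IEEEproof}[Part 2]
The reduction is in the spirit of \cite{florian}. Given positive integers $w_1,\ldots,w_k\le M$, it is NP-complete to decide whether $M$ is a non-negative integer combination of the $w_i$ \cite{papadimitriou}.

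Take $B=R_{max}=D_{max}=M$, $P_{peak}=2M$ and $C_{rc}=C_{dc}=8M$. The input is uniform on $\{0,\ldots,k\}$. Input $0$ has $W=0$ and unit price $1-1/M$. Input $i\ge1$ has $W=w_i$ and unit price $9+8M/w_i$.

Define the \emph{reduced cost} of a move as $c_\omega(x)-c_\omega(0)-9x$. Its time average is the cost of the policy minus the cost without a battery. Idling has reduced cost zero. For the other moves:
\begin{itemize}
\item A charge $x$ at input $0$ has reduced cost $-1+(8+1/M)(M-x)$. Call it \emph{large} if $x>M-1/4$. If it is not large, its reduced cost is at least $1$.
\item A charge at any other input has reduced cost at least $8M$.
\item A discharge of size $s\le w_i$ at input $i$ has reduced cost $8M(w_i-s)/w_i\ge8(w_i-s)$.
\end{itemize}

Suppose that $M$ is a combination of the $w_i$. Repeatedly charge by $M$ and then empty the battery by full discharges, each time waiting for the required input. A cycle has at most $M+1$ moves and saves $1$. The saving per slot is at least $1/((M+1)(k+1))$.

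Suppose that it is not. Between two consecutive large charges, the level falls by an amount in $(M-1/2,M]$. If another charge occurs in between, it has reduced cost at least $1$. Otherwise, the workloads of the slots with a discharge add up to an integer that exceeds $M-1/2$ and is not $M$. This sum is at least $M+1$, so the discharges have total reduced cost at least $8$. A large charge has reduced cost at least $-1$, and all other moves have non-negative reduced cost. Hence the time average saving is zero. This proves the first statement.

For the second statement, note that
\[
\phi_{opt}(B)\le\phi_{opt}((1+\delta)B)+\chi\delta B .
\]
To see this, follow a policy for the larger battery with the smaller one, clipping its moves. The shortfall falls by the missing discharge, as before. It rises only when a charge is clipped, and is then at most $\delta B$. So the missing discharge averages at most $\delta B$ per slot, and (\ref{eq:clip}) applies.

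A number $v$ satisfying (\ref{eq:estimate}) is therefore within $\epsilon+\chi\delta B$ of $\phi_{opt}(B)$. Values of $\delta$ and $\epsilon$ with polynomially many bits make this less than $1/(3(M+1)(k+1))$, which separates the two cases.
\end{IEEEproof}

\end{document}
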